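# Which retractions make the limits of the Riemannian conjugate subgradient method stationary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, the conjugate subgradient method without restarts can converge only to Clarke stationary points. Tang, Liang and Chen extended the method to manifolds and stated the same property for general retractions. We show that the property depends on the retraction. For a real-analytic retraction, it holds for all semismooth objectives if and only if the manifold has dimension at most two or the retraction curves are reparametrized geodesics of an affine connection. It therefore holds for exponential maps and for normalization on a sphere, and it fails for the QR and polar retractions on most Stiefel manifolds. If the retraction curves first depart from geodesics at order $p$, the fastest possible convergence to a nonstationary point has exact order $k^{-1/(2p-2)}$. For odd $p$, the Fletcher–Reeves method with two-sided exact line minimization can converge to a noncritical point of a $C^1$ function. Replacing backward steps by null steps restores stationarity for every retraction.

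## 1 Introduction

We study a first-order method for the problem
$$\min_{x\in\mathcal M} f(x),$$
in which $\mathcal M$ is a complete connected Riemannian manifold of dimension $d$, and $f$ is locally Lipschitz but possibly neither smooth nor convex.

For $\mathcal M=\mathbb R^d$, Wolfe [17] and Lemaréchal [10] carried the conjugate gradient idea over to nonsmooth convex functions. In the simplest version, the new direction is the shortest vector on the segment joining the old direction to a negative subgradient. For smooth $f$ this is a rescaling of the Fletcher–Reeves method [7]. Bethke, Griewank and Walther [3] ran the recursion without restarts on semismooth functions and proved that it can converge only to Clarke stationary points.

On a manifold, lines are replaced by the curves of a retraction [1], and the particular retraction usually has no bearing on stationarity. The theorems of Ring and Wirth [13] and Sato and Iwai [15] for the Fletcher–Reeves method require a Lipschitz-type condition and control of the norm of the transported direction. General retractions are also admitted in nonsmooth optimization: see the gradient sampling method of Hosseini and Uschmajew [8], the stochastic method of Sahinoglu et al. [14], and the bundle method of Díaz et al. [5].

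Tang, Liang and Chen [16] extended the method of [3] to manifolds. Their Theorem 4.1 asserts that the limit of a convergent run is stationary whenever the vector transport is isometric and satisfies the locking condition of [9]. The proof, in [16, Lemma 4.4(2)], treats an average of transported subgradients as a subgradient at the current point. However, a subgradient found at step $j$ reaches step $k$ through $k-j$ transports. Their composite need not be close to the identity, even when all the iterates are close together. The argument thus leaves the assertion open even for the exponential map.

This paper asks for which retractions the assertion is true. Call a retraction *pregeodesic* if its curves are locally reparametrized geodesics of an affine connection. Our results are as follows.

- Limits are stationary if the retraction is pregeodesic, if $d\le2$, or if $f$ is Clarke regular (Theorem 4.1).
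- If $d\ge3$ and the retraction departs from being pregeodesic at a finite order $p$, then the method converges to a nonstationary point of some semismooth function (Theorem 5.1). This completes the classification of analytic retractions (Corollary 5.1). It also shows that Theorems 4.1 and 4.2 of [16] need an additional hypothesis.
- The distance to the limit in this example is of order $k^{-1/(2p-2)}$, and any faster convergence forces stationarity.
- For odd $p$ and two-sided exact minimization, the failure occurs for a $C^1$ function, already when $d=2$ (Theorem 5.2).

Our counterexamples prescribe the iterates and gradients first and build the objective afterwards, a strategy used by Powell [12] for the Polak–Ribière method. Nonstationary limits are known for other nonsmooth methods in Euclidean space, including steepest descent [17] and BFGS [18]. The failure found here is caused by the retraction and cannot occur with straight lines.

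Section 2 fixes notation and Section 3 recalls the method. Section 4 proves the positive results, and Section 5 constructs the counterexamples. Section 6 treats standard retractions, and Section 7 concludes.

## 2 Preliminaries

The Riemannian metric and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. In a chart, a dot and $|\cdot|$ denote their Euclidean counterparts.

A *limiting gradient* of $f$ at $x$ is a limit of gradients at points tending to $x$. The Clarke subdifferential $\partial_cf(x)$ is the convex hull of the limiting gradients, and $x$ is *stationary* if $0\in\partial_cf(x)$. The map $\partial_cf$ is locally bounded and has closed graph [4]. The function is *Clarke regular* if $f'(x;\xi)=\max\{\langle g,\xi\rangle: g\in\partial_cf(x)\}$ for all $x,\xi$.

A locally Lipschitz function is *semismooth* at $x$ if, in a chart, $g_j\cdot\xi\to f'(x;\xi)$ whenever $t_j\downarrow0$, $\xi_j\to\xi$ and $g_j\in\partial_cf(x+t_j\xi_j)$. The set of *directionally active subgradients*
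$$\partial f_A(x;\xi)=\{g\in\partial_cf(x):\langle g,\xi\rangle=f'(x;\xi)\}$$
is then nonempty [16, Lemma 3.1].

A continuous function that agrees at each point with one of finitely many $C^1$ functions, its *pieces*, is called *piecewise $C^1$*. Such a function is locally Lipschitz and semismooth, and each of its limiting gradients is the gradient of a piece [6, Sect. 4.6 and Prop. 7.4.6].

Let $R$ be a smooth retraction. As in [16], we assume that there is a search radius $\Delta\in(0,\infty]$ such that every $R_x$ is injective on $\{\|\xi\|\le\Delta\}$. For a unit vector $u$, we call $\sigma\mapsto R_x(\sigma u)$ a *search curve*.

**Lemma 2.1.** *Every $x_*$ has a neighborhood $U$ such that $x\in U$, $\|\xi\|\le\Delta$ and $R_x(\xi)\in U$ imply $\|\xi\|\le2\operatorname{dist}(x,R_x(\xi))$.*

*Proof.* The map $(x,\xi)\mapsto(x,R_x(\xi))$ is a local diffeomorphism at $(x_*,0)$, and $\mathrm DR_x(0)=\mathrm{id}$. Its local inverse gives a short vector satisfying the bound. By injectivity, this vector is $\xi$. ∎

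In a chart, write $R_x(\xi)=x+\xi-\frac12\Gamma_x(\xi,\xi)+O(|\xi|^3)$ with $\Gamma_x$ symmetric. By the chain rule, the $\Gamma_x$ transform as Christoffel symbols. They define a torsion-free connection $\nabla^R$, as in the correspondence between sprays and connections [2]. We write $\operatorname{Exp}$ for the exponential map of $\nabla^R$. For unit $u$ and small $\sigma$,
$$R_x(\sigma u)=\operatorname{Exp}_x(\lambda u+N),\qquad N\perp u,\tag{2.1}$$
where $\lambda=\sigma+O(\sigma^3)$ and $N=O(\sigma^3)$ are smooth in $(x,u,\sigma)$.

**Definition 2.1.** The retraction is *pregeodesic* if $N=0$ for small $\sigma$, locally uniformly in $(x,u)$. Its *defect order* $p\in\{3,4,\dots,\infty\}$ is the least $j$ such that $\partial_\sigma^jN(x,u,0)\ne0$ for some $(x,u)$.

Neither notion depends on the metric. Lezcano-Casado [11, Sect. 5.7] characterized the smaller class of retractions that are exactly exponential maps of connections.

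**Lemma 2.2.**

1. *A real-analytic retraction with $p=\infty$ is pregeodesic.*
2. *If the search curves are reparametrized geodesics of some affine connection, then $R$ is pregeodesic.*
3. *If $R$ restricts to a retraction of defect order 3 on a submanifold, then $p=3$.*

*Proof.* (1) The analytic map $\xi\mapsto\xi\wedge\operatorname{Exp}_x^{-1}R_x(\xi)$ vanishes to infinite order at 0, so it vanishes on a ball of locally uniform radius.

(2) Let $\Gamma'$ be the symbols of that connection. Comparing accelerations at $\sigma=0$ shows that $\Gamma_x(u,u)-\Gamma'_x(u,u)$ is parallel to $u$. The two connections therefore have the same unparametrized geodesics.

(3) In an adapted chart, $\Gamma_x(\xi,\xi)$ is tangent to the submanifold whenever $\xi$ is. Hence $\operatorname{Exp}$ restricts to the exponential map associated with the restricted retraction. ∎

## 3 The Riemannian conjugate subgradient method

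We restate the method of [16] in normalized variables. If $\eta_k$ is its search direction, put
$$r_k=1/\|\eta_k\|,\qquad u_k=r_k\eta_k,\qquad \gamma_k(\sigma)=R_{x_k}(\sigma u_k),\qquad\phi_k=f\circ\gamma_k .$$
The method starts from $\eta_1=-g_1$ with $g_1\in\partial_cf(x_1)$.

### 3.1 Search direction

After a step $\sigma_k$ with $|\sigma_k|\le\Delta$, set
$$x_{k+1}=\gamma_k(\sigma_k),\qquad v_{k+1}=\dot\gamma_k(\sigma_k)/\|\dot\gamma_k(\sigma_k)\|.\tag{3.1}$$
An isometric transport with the locking condition sends $u_k$ to $v_{k+1}$, for either sign of $\sigma_k$. The method makes no other use of the transport. Thus (3.1), which is the scaled transport of [15], defines the method in terms of $R$ alone.

Suppose that
$$(\phi_k)'_-(\sigma_k)\le0\le(\phi_k)'_+(\sigma_k).\tag{3.2}$$
The method selects $g_\pm\in\partial f_A(x_{k+1};\pm v_{k+1})$ and forms a convex combination $g_{k+1}$ orthogonal to $v_{k+1}$. It stops if $g_{k+1}=0$. Otherwise $\eta_{k+1}$ is the shortest vector on the segment from $-g_{k+1}$ to $v_{k+1}/r_k$. By orthogonality this means
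$$r_{k+1}u_{k+1}=r_kv_{k+1}-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad g_{k+1}\perp v_{k+1}.\tag{3.3}$$
In particular,
$$r_{k+1}^2=r_k^2+\|g_{k+1}\|^{-2},\qquad\langle g_k,u_k\rangle=-1/r_k.\tag{3.4}$$
After a *capped* step, meaning $|\sigma_k|=\Delta$, the method may use a vector $g_{k+1}$ that is not a subgradient.

A *run* is any infinite sequence satisfying (3.1) and (3.3) in which $g_{k+1}\in\partial_cf(x_{k+1})$ after every uncapped step.

### 3.2 Line search

The line search **LS** of [16] distinguishes three cases.

- If $(\phi_k)'_+(0)<0$, it takes a *forward step* $\sigma_k>0$.
- Otherwise, if $(\phi_k)'_-(0)>0$, it takes a *backward step* $\sigma_k<0$.
- Otherwise it takes a *null step* $\sigma_k=0$.

As in the analysis of [16], the search is exact: a nonzero step strictly decreases $f$, and it is capped or satisfies (3.2). Our results do not depend on how such a step is found.

We also consider the global line search **GLS**, in which $\sigma_k$ minimizes $\phi_k$ over $|\sigma|\le\Delta$. For $f\in C^1$, the method is a rescaled Riemannian Fletcher–Reeves method [16, Lemma 4.2].

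## 4 Convergence analysis

The Euclidean result of [3] rests on a comparison of growth rates. Near a nonstationary point, (3.3) makes one component of $r_ku_k$ grow linearly, whereas (3.4) gives $r_k=O(\sqrt k)$. On a manifold we replace that component by a local first integral of the geodesics of $\nabla^R$.

Fix $x_*$ and a chart that is centered and orthonormal at $x_*$.

**Lemma 4.1.** *Let $h\in T_{x_*}\mathcal M$. There is a smooth function $\Phi(x,\xi)$, defined for $x$ near $x_*$ and $\xi\ne0$, that is positively homogeneous of degree one in $\xi$ and satisfies $\Phi(x_*,\xi)=\langle h,\xi\rangle$. It has the following property. Let $\gamma(\sigma)=R_x(\sigma u)$ be a search curve with unit tangent $v(\sigma)$. For $x$ near $x_*$ and small $\sigma$, the difference*
$$\Phi(\gamma(\sigma),v(\sigma))-\Phi(x,u)$$
*is uniformly $O(|\sigma|^{j-1})$ for every integer $3\le j\le p$. It is zero if $R$ is pregeodesic.*

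*Proof.* For unit $u$, let $c(t)=\operatorname{Exp}_x(tu)$. The function $c\cdot\dot c$ has derivative $|\dot c|^2+c\cdot\ddot c>0$ near the origin, and it vanishes at $t=0$ when $x=x_*$. For $x$ near $x_*$ it therefore has a unique small zero, which depends smoothly on $(x,u)$.

Define $\Phi(x,u)$ to be $h\cdot\dot c/\|\dot c\|$ at this zero, and extend by homogeneity. The point selected depends only on the unparametrized geodesic. So $\Phi$ is constant on the unit tangents of each short oriented geodesic near $x_*$.

By (2.1), the curves $\gamma(\sigma)$ and $c(\lambda(x,u,\sigma))$ differ by $O(|\sigma|^j)$, and their velocities differ by $O(|\sigma|^{j-1})$. They coincide if $R$ is pregeodesic. The claim follows because $\Phi$ is smooth. ∎

**Theorem 4.1.** *Let $f$ be semismooth and let a run converge to $x_*$. Then $x_*$ is stationary in each of the following cases:*

- *(a) $R$ is pregeodesic;*
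- *(b) only finitely many steps are backward;*
- *(c) $p<\infty$ and $\operatorname{dist}(x_k,x_{k+1})=o(k^{-1/(2p-2)})$;*
- *(d) the run uses LS and $f$ is Clarke regular;*
- *(e) the run uses LS and $d\le2$.*

*Proof.* Suppose that $0\notin\partial_cf(x_*)$. Choose $h$ with $\langle h,g\rangle\le-2$ for all $g\in\partial_cf(x_*)$.

By Lemma 2.1, $\sigma_k\to0$, so $g_k\in\partial_cf(x_k)$ for large $k$. All cluster points of $\{g_k\}$ lie in $\partial_cf(x_*)$. Hence $\|g_k\|$ is eventually bounded away from zero, and bounded above by a local Lipschitz constant $L$. By (3.4), $r_k\asymp\sqrt k$.

Put $\Phi_k=\Phi(x_k,r_ku_k)$, so that $\Phi_k=O(\sqrt k)$. The derivative $\mathrm D_\xi\Phi(x,\xi)$ is homogeneous of degree zero, and it tends to $\langle h,\cdot\rangle$ uniformly in $\xi$ as $x\to x_*$. The segment from $r_kv_{k+1}$ to $r_{k+1}u_{k+1}$ avoids zero. Integrating along it and using (3.3), we obtain for large $k$
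$$\Phi_{k+1}-\Phi_k\ \ge\ L^{-2}+r_k\big[\Phi(x_{k+1},v_{k+1})-\Phi(x_k,u_k)\big].\tag{4.1}$$

**Cases (a) and (c).** By Lemmas 4.1 and 2.1, the last term in (4.1) is zero in case (a) and is $O(\sqrt k\,|\sigma_k|^{p-1})=o(1)$ in case (c). So $\Phi_k$ grows at least linearly, a contradiction.

**Case (b).** Replace $\Phi$ by $\Phi+x\cdot\xi$. This preserves (4.1) and the bound $\Phi_k=O(\sqrt k)$. Along a short search curve near $x_*$,
$$\frac{d}{d\sigma}(\gamma\cdot v)=\dot\gamma\cdot v+\gamma\cdot\dot v\ge\frac12 .$$
For small $\sigma_k\ge0$, the bracket in (4.1) is therefore at least $\sigma_k/2-O(\sigma_k^2)\ge0$. The same contradiction follows.

**Case (d).** Regularity and (3.4) give $f'(x_k;-u_k)\ge1/r_k>0$ for large $k$. So LS eventually takes no backward step, and (b) applies.

**Case (e).** If $d=1$, orthogonality forces $g_k=0$, which is impossible. Let $d=2$. By (b), we may assume that there are infinitely many backward steps. Consider one with large index $k$, and put
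$$H=f'(x_k;\cdot),\qquad\hat g=g_k/\|g_k\|,\qquad\delta=1/(r_{k-1}\|g_k\|).$$
The vector $u_k$ is a positive multiple of $v_k-\delta\hat g$. Condition (3.2) at the previous step and the test for a backward step give
$$H(-v_k)\ge0>H(-v_k+\delta\hat g).$$
By Lebourg's mean value theorem [4, Thm. 2.3.7], there are a point $w$ between these two arguments and $g'\in\partial_cH(w)$ with $\langle g',\hat g\rangle<0$. Since $H$ has a zero on this segment, $|H(w)|\le L\delta$.

Positive homogeneity of $H$ gives $\langle g',w\rangle=H(w)$, and hence $|\langle g',v_k\rangle|\le2L\delta$. Moreover $H(a+b)-H(a)\le\max_{g\in\partial_cf(x_k)}\langle g,b\rangle$ for all $a,b$, so $g'\in\partial_cf(x_k)$.

The segment $[g',g_k]\subset\partial_cf(x_k)$ contains a vector orthogonal to $\hat g$. As $d=2$, this vector is parallel to $v_k$, so its norm is at most $2L\delta$. Since $\delta\to0$, we conclude that $0\in\partial_cf(x_*)$, a contradiction. ∎

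**Remark 4.1.** Case (b) gives a repair for every retraction. Suppose that LS calls for a backward step and that the previous step was not capped. Then $g_k\in\partial_cf(x_k)$, and
$$\langle g_k,u_k\rangle<0\le\langle g_+,u_k\rangle\qquad\text{for } g_+\in\partial f_A(x_k;u_k).$$
Take a null step instead, and let $g_{k+1}$ be the convex combination of $g_k$ and $g_+$ orthogonal to $u_k$. A convergent run of this variant has finitely many capped steps, hence finitely many backward steps. Its limit is stationary.

## 5 Convergence to nonstationary points

Assume that $d\ge2$ and $p<\infty$, and fix $(x_*,u_*)$ with $\partial_\sigma^pN(x_*,u_*,0)\ne0$.

The iterates will shuttle between the two branches of a parabola. A round trip of length about $s$ tilts the search direction by about $s^{p-1}$, while the update (3.3) tilts it by about $k^{-1/2}$. We arrange for these two effects to cancel.

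### 5.1 The iterates

**Lemma 5.1.** *There is a chart $(\tau,w)\in\mathbb R\times\mathbb R^{d-1}$, centered and orthonormal at $x_*$, with the following property. For small $\tau,\tau_0,w_0,q$, the search curve based at $(\tau_0,w_0)$ with direction $(1,q)$ is the graph of*
$$W(\tau)=w_0+(\tau-\tau_0)q+(\tau-\tau_0)^2Kq+(\tau-\tau_0)^pE.\tag{5.1}$$
*Here the matrix $K$ and the vector $E$ are smooth in $(\tau,\tau_0,w_0,q)$, and $E_0:=E(0)\ne0$.*

*Proof.* Take a hypersurface $\iota(w)$ through $x_*$ whose coordinate vectors at $x_*$ form an orthonormal basis of $u_*^\perp$. Extend $u_*$ to a vector field $\bar u(w)$ along it, and use the chart $(\tau,w)\mapsto\operatorname{Exp}_{\iota(w)}(\tau\bar u(w))$.

The lines $w=\text{const}$ are geodesics of $\nabla^R$. Let $W^0$ be the graph of the geodesic with the given initial data. Then $W^0-w_0-(\tau-\tau_0)q$ vanishes for $q=0$, and it vanishes to second order at $\tau=\tau_0$. This gives the term containing $K$.

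By (2.1), $W-W^0$ vanishes to order at least $p$ at $\tau=\tau_0$. Its coefficient of order $p$ at the origin is $\partial_\sigma^pN(x_*,u_*,0)/p!\ne0$. ∎

We remain free to make an orthogonal change of $w$. Let $z$ be one coordinate of $w$ and, if $d\ge3$, let $y$ be another. Their unit vectors are $e_z,e_y$, and superscripts denote components.

A *cycle* consists of $J\in\{2,3\}$ and points $(X_i,V_i)\in\mathbb R\times\mathbb R^{d-1}$, $0\le i\le J$, with
$$(X_0,V_0)=(X_J,V_J)=(-1,0),\qquad(X_{J-1},V_{J-1})=(1,0),$$
and with $0<X_1<1$ if $J=3$. For $1\le i\le J$, let $Y_i(X)$ be the sum of $(X-X_{i-1})^pE_0$ and an affine function, chosen so that $Y_i(X_{i-1})=V_{i-1}$ and $Y_i(X_i)=V_i$. With $Y_{J+1}=Y_1$, put
$$\kappa_i=Y_i'(X_i)-Y_{i+1}'(X_i),\qquad\nu=\frac1{J(p-1)}\sum_{i=1}^J|\kappa_i|^2 .$$
We require every $\kappa_i$ to be nonzero. For small $s>0$, define levels and vertices by
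$$\ell_i=s^2-i\nu s^{2p},\qquad w_i=\ell_ie_z+s^pV_i,\qquad P_i(s)=\big(X_i\sqrt{w_i^z},\ w_i\big).$$
Let $c_i(\tau)$ be the affine function equal to $\ell_{i-1}$ at $P_{i-1}(s)$ and to $\ell_i$ at $P_i(s)$. Finally, put
$$D=\{z>0,\ \tau^2\le z\},\qquad\zeta=\sqrt z,\qquad\Xi=\tau/\zeta .$$
We work in a small cube $U=(-\rho,\rho)^d$ and take $s$ small compared with $\rho$.

**Lemma 5.2.** *There is a search curve $\mathcal C_i(s)$, based at $P_{i-1}(s)$ and passing through $P_i(s)$, whose graph $W$ has the following properties.*

1. *For $|X|\le3$, we have $W(sX)=s^2e_z+s^pY_i(X,s)$, where $Y_i(X,s)$ is smooth up to $s=0$ and $Y_i(X,0)=Y_i(X)$.*
2. *The curve meets $D$ in a single arc. Outside this arc, $|W'|\le C\tau^2$, $z\ge-C|\tau|^3$ and $d(\tau^2-z)/d|\tau|\ge|\tau|$.*
3. *There are smooth functions $a_i,b_i$ near $[-2,2]\times\{0\}$, independent of $s$, with $a_i(\cdot,0)=Y_i^z$ and $b_i(\cdot,0)=Y_i^y$, such that*
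$$c_i(\tau)=z-\zeta^pa_i(\Xi,\zeta),\qquad y=\zeta^pb_i(\Xi,\zeta)\qquad\text{on }\mathcal C_i(s)\cap D.$$
*From $P_{i-1}(s)$ to $P_i(s)$, the variable $\Xi$ moves monotonically from $X_{i-1}$ to $X_i$. The functions $a_i,b_i$ vanish for $\zeta\ge0$ at each of these two values of $\Xi$ that equals $\pm1$. If $J=3$, then $(a_1,b_1)=(a_2,b_2)$ at $\Xi=X_1$ for $\zeta\ge0$.*

*Proof.* (1) Substitute $(\tau_0,w_0)=P_{i-1}(s)$, $\tau=sX$ and $q=s^{p-1}Q$ in (5.1). Then $s^{-p}(W-s^2e_z)$ is smooth in $(X,Q,s)$, and at $s=0$ it equals
$$V_{i-1}+(X-X_{i-1})Q+(X-X_{i-1})^pE_0 .$$
Since $X_i\ne X_{i-1}$, the implicit function theorem gives a smooth $Q(s)$ for which the curve passes through $P_i(s)$.

(2) By (1), the part with $|\tau|\le s/2$ lies in $D$. For $|\tau|\ge s/2$, formula (5.1) gives $|W'|\le C|\tau|^{p-1}\le C\tau^2$. The assertions follow for small $\rho$.

(3) On the curve, $(\Xi,\zeta)=(X/\omega,s\omega)$ with $\omega=(1+s^{p-2}Y_i^z(X,s))^{1/2}$. This map of $(X,s)$ is the identity on $s=0$ and has Jacobian determinant one there. So it is a diffeomorphism near $[-3,3]\times\{0\}$.

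Since $c_i(sX)$ equals $s^2$ plus $s^{2p}$ times a smooth function, $(z-c_i)/\zeta^p$ and $y/\zeta^p$ are smooth in $(X,s)$. Expressed in $(\Xi,\zeta)$, they are $a_i$ and $b_i$.

At $P_i(s)$ we have $\Xi=X_i$. If $X_i=\pm1$, we also have $y=0$ and $z=\ell_i$. For $J=3$, we have $c_1=c_2$ at $P_1(s)$. This gives the boundary values. ∎

Fix a small $s_0$ and let $s_{m+1}=\sqrt{\ell_J(s_m)}$, so that $P_J(s_m)=P_0(s_{m+1})$. For $k=mJ+i+1$, define
$$x_k=P_i(s_m),\qquad f_k=\ell_i(s_m).$$
For $k\ge2$ we choose $i\in\{1,\dots,J\}$ and call it the *type* of $k$. The levels $f_k$ decrease strictly to zero. Fix pairwise disjoint compact intervals $Z_k\subset(0,1)$ with $f_k$ in the interior of $Z_k$.

Let $\mathcal C_k\subset U$ be the curve of Lemma 5.2 based at $x_k$, with graph $W_k$. Let $u_k$ and $v_{k+1}$ be its unit tangents at $x_k$ and $x_{k+1}$, oriented by increasing $\tau$. By Lemma 2.1, for small $\rho$ the curve $\mathcal C_k$ is the entire part of $\{R_{x_k}(\sigma u_k):|\sigma|\le\Delta\}$ that lies in $U$.

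**Lemma 5.3.** *We have*
$$\operatorname{dist}(x_k,x_*)\asymp\operatorname{dist}(x_k,x_{k+1})\asymp k^{-1/(2p-2)}.\tag{5.2}$$
*For every $r_1>0$ there are $r_k$ and $g_k$, $k\ge2$, that satisfy (3.3). Along indices of type $i$,*
$$g_k\to(0,\ \vartheta\kappa_i/|\kappa_i|^2),$$
*where $\vartheta>0$ is inversely proportional to $r_1$.*

*Proof.* From $s_{m+1}^2=s_m^2(1-J\nu s_m^{2p-2})$ we obtain $s_{m+1}^{2-2p}-s_m^{2-2p}\to(p-1)J\nu$. Thus $s_m\asymp m^{-1/(2p-2)}$, which gives (5.2).

Put $\xi_k=v_k-u_k/\langle u_k,v_k\rangle$, so that $\xi_k\perp v_k$. By Lemma 5.2(1), with $s=s_m$ and $i$ the type of $k$,
$$\xi_k=s^{p-1}\big((0,\kappa_i)+O(s)\big).$$
Then (3.3) holds with
$$g_k=\frac{\xi_k}{r_{k-1}\|\xi_k\|^2},\qquad r_k=r_{k-1}\sqrt{1+\|\xi_k\|^2}.$$
Over one cycle, $\log(rs^{p-1})$ changes by
$$\tfrac12s^{2p-2}\Big(\sum_i|\kappa_i|^2-(p-1)J\nu\Big)+O(s^{2p-1}).$$
The first term vanishes by the choice of $\nu$, and $\sum_ms_m^{2p-1}<\infty$. So $r_ks^{p-1}$ tends to a positive limit $1/\vartheta$, which is proportional to $r_1$. The limits of $g_k$ follow. ∎

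Set $g_1=-u_1/r_1$. Define $\beta_k\in\mathbb R^{d-1}$ by $\beta_k\cdot\dot w=\langle g_k,(0,\dot w)\rangle$. For $k\ge2$, orthogonality to $v_k$ gives
$$\langle g_k,\cdot\rangle=d\big[\beta_k\cdot(w-W_{k-1}(\tau))\big]\quad\text{at }x_k.\tag{5.3}$$

It remains to construct objectives that produce these data. We construct them on $U$ and extend them to $\mathcal M$ as
$$\chi f+(1-\chi)\Theta.\tag{5.4}$$
Here $\chi:\mathcal M\to[0,1]$ is smooth, compactly supported in $U$ and equal to one on $\frac12U$, and $\Theta\ge1$ is smooth and proper. The extension has bounded level sets.

### 5.2 A semismooth objective

**Theorem 5.1.** *Let $d\ge3$ and $p<\infty$. There are a semismooth function $f$ with bounded level sets and a point $x_1$, near which $f$ is smooth, with the following property. Start the method at $x_1$ with LS, and choose the directionally active subgradients among the limiting gradients. Then the run is uniquely determined, it satisfies (5.2), and $0\notin\partial_cf(x_*)$.*

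*Proof.* **Step 1: the cycle.** Choose the coordinates so that $E_0=(-1)^{p+1}|E_0|e_y$. Take $J=3$ and
$$(X_1,V_1)=(\varepsilon,\ \mu E_0+\varepsilon e_z),\qquad \mu=\begin{cases}0,&p\text{ odd},\\1-p,&p\text{ even}.\end{cases}$$
In the limit $\varepsilon=0$ we have $Y_i=y_iE_0$, where
$$\begin{aligned}
y_1&=(1+X)^p+(\mu-1)(1+X),\\
y_2&=X^p+\mu-(1+\mu)X,\\
y_3&=(-1)^p\big[(1-X)^p-2^{p-1}(1-X)\big].
\end{aligned}$$
The vectors $\kappa_1,\kappa_2,\kappa_3$ are then the following positive multiples of $|E_0|e_y$:
$$\begin{array}{llll}
p\text{ odd}:&p,&2^{p-1}+p-1,&(p-1)2^{p-1}+1;\\
p\text{ even}:&p-2,&2^{p-1}-2p+2,&(p-1)2^{p-1}-p.
\end{array}$$

Let $I_1=[-1,\varepsilon]$ and $I_2=[\varepsilon,1]$. At $\varepsilon=0$, convexity gives
$$(-1)^py_3\le-(2^{p-1}-1)(1-|X|).$$
On $I_j$ we have $y_j\le0$ for odd $p$. For even $p$, the tangent lines at $\pm1$ give $y_j\ge-(2p-2)(1-|X|)$. In both cases $|y_3-y_j|\ge1-|X|$ on $I_j$.

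For $\varepsilon>0$, the $z$-components are
$$Y_1^z=\varepsilon\frac{1+X}{1+\varepsilon},\qquad Y_2^z=\varepsilon\frac{1-X}{1-\varepsilon},\qquad Y_3^z=0 .$$
We can therefore fix $\varepsilon>0$, and then $\rho$, so small that
$$\kappa_i^y>0,\qquad\kappa_i^y+\kappa_i^z>0,\qquad\kappa_1^z>0,\tag{5.5}$$
$$0\le a_j-a_3\le\tfrac14|b_j-b_3|\qquad\text{for }\Xi\in I_j,\ j=1,2,\tag{5.6}$$
with $a_2-a_3$ bounded away from zero near $\Xi=\varepsilon$. To obtain (5.6), divide by $1+\Xi$ when $j=1$ and by $1-\Xi$ when $j=2$. The quotients are smooth by Lemma 5.2(3), and at $\zeta=0$ they satisfy the inequalities strictly.

**Step 2: a function with the required line minimizers.** Define $F=(z+\tau^2)/2$ outside $D$. On $D\cap\{\Xi\in I_j\}$, define
$$F=\min\big\{z-\zeta^pa_3,\ \ z-\zeta^pa_j+\tfrac14|y-\zeta^pb_j|\big\}.\tag{5.7}$$
The boundary values in Lemma 5.2(3) make $F$ continuous.

Multiply $\zeta^pa_i$ and $\zeta^pb_i$ by a cutoff in $\Xi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$, and extend them by zero. Their values are $O(\zeta^p)$ and their gradients are $O(\zeta^{p-2})$, so they are $C^1$. Hence $F$ is piecewise $C^1$. At the origin, the gradients of its pieces belong to
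$$\{e_z,\ e_z\pm\tfrac14e_y,\ \tfrac12e_z\}.\tag{5.8}$$

We claim that $F$ has the following property.

> **(U)** On the half of $\mathcal C_k$ that starts at $x_k$ and contains $x_{k+1}$, the set $\{F\le f_k\}$ is an arc in $\frac12U$. The point $x_{k+1}$ divides it into two closed arcs. On each of them, $F$ is a smooth function of $\tau$ with nonzero derivative, and it decreases toward $x_{k+1}$.

By (5.6), $F=c_i$ between $P_{i-1}(s)$ and $P_i(s)$. In particular, $F(x_k)=f_k$. By Lemma 5.2(2), along every curve outside $D$ we have $dF/d|\tau|>0$ and $F\ge\tau^2/4$. This proves (U) for $\mathcal C_2(s)$ and $\mathcal C_3(s)$, which leave $D$ at their final vertices.

Now follow $\mathcal C_1(s)$ beyond $P_1(s)$. While it remains in $D$, we have $F\ge z-\zeta^pa_2$. This lower bound starts at $\ell_1$, and its derivative in $X=\tau/s$ is $s^p(\kappa_1^z+O(s))>0$. Since $\ell_0-\ell_1=\nu s^{2p}$, the inequality $F\le\ell_0$ can hold only in a window of $X$-length $O(s^p)$ after the vertex.

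In this window, $y-\zeta^pb_2$ starts at zero and has derivative $s^p(\kappa_1^y+O(s))>0$. So it is nonnegative and $O(s^{2p})$, whereas $\zeta^p(a_2-a_3)\asymp s^p$. The second entry of (5.7) is therefore the minimum, and it is smooth with positive derivative. After the curve leaves $D$, the function $F$ increases. This proves (U).

**Step 3: the required subgradients.** Choose $r_1$ so that $F'(x_1;u_1)=-1/r_1$. Let $B_k$ be a closed cube centered at $x_k$, of diameter at most $|x_k|^2$, and let $0<\delta_k<1/k$. For $k\ge2$, define on $B_k$
$$\begin{aligned}
A_k&=F(\tau,W_{k-1}(\tau))+\beta_k\cdot(w-W_{k-1}(\tau)),\\
\varrho_k&=\delta_k\min\big\{\operatorname{dist}(\cdot,\partial B_k),\ |y-W_k^y(\tau)|\big\},
\end{aligned}$$
where the distance is Euclidean. For $k=1$, define
$$A_1=c_1(\tau)+\beta_1\cdot(w-W_1(\tau)),\qquad\varrho_1=\delta_1\operatorname{dist}(\cdot,\partial B_1),$$
with $c_1$ taken at $s=s_0$.

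Take the cubes so small that $F\pm\varrho_k$ has values in $Z_k$ for every $\delta_k<1$. They are then disjoint. Set
$$f=\operatorname{median}\{F-\varrho_k,\ A_k,\ F+\varrho_k\}\ \text{ on }B_k,\qquad f=F\ \text{ elsewhere in }U,$$
and extend by (5.4). Near $x_1$ we have $f=A_1$. Its differential at $x_1$ agrees with $\langle g_1,\cdot\rangle$ on $u_1$ and on the $w$-directions, so $\operatorname{grad}f(x_1)=g_1$.

*The steps.* Inside $B_k$, we have $f=F$ on $\mathcal C_{k-1}$ because $A_k=F$ there. We also have $f=F$ on $\mathcal C_k$ because $\varrho_k=0$ there. For $k=1$, the latter equality holds on the forward half, where $A_1=F$.

The half of $\mathcal C_k$ described in (U) has $F\ge f_{k+1}$, so it misses $B_j$ for $j>k+1$. On $B_j$ with $j<k$, both $F$ and $f$ exceed $f_k$. Since $\Theta\ge1$, the extension creates no further point with $f\le f_k$ on this half of the search curve. Hence (U) holds for $f$.

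So LS moves forward on $\mathcal C_1(s)$ and $\mathcal C_2(s)$. On $\mathcal C_3(s)$ both one-sided derivatives at the base point are positive, so LS moves backward. In each case, (U) shows that $x_{k+1}$ is the only admissible output.

*The subgradients.* Let $k\ge2$. Near $x_k$, the pieces of $f$ are two smooth branches $A_k^\pm$ of $A_k$, together with the functions
$$(\text{a piece of }F)\pm\delta_k(y-W_k^y(\tau)).\tag{5.9}$$
By (U) and (5.3),
$$dA_k^\pm(x_k)=\psi_\pm\,d\tau+\langle g_k,\cdot\rangle,\qquad\psi_-<0<\psi_+,\tag{5.10}$$
where $\psi_\pm$ are the one-sided $\tau$-derivatives of $F$ along $\mathcal C_{k-1}$.

Since $\kappa_i^y\ne0$, the function $y-W_k^y(\tau)$ has nonzero derivative along $v_k$. Thus $\varrho_k>0$ at nearby points of $\mathcal C_{k-1}\setminus\{x_k\}$, and $f=A_k$ in a neighborhood of each such point. So $\operatorname{grad}A_k^\pm(x_k)$ are limiting gradients, and they belong to $\partial f_A(x_k;\pm v_k)$.

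By excluding finitely many values of $\delta_k$, we ensure that no function in (5.9) has the same derivative along $v_k$ as $A_k^+$ or $A_k^-$. Then $g_\pm=\operatorname{grad}A_k^\pm(x_k)$ is the only possible choice. By (5.10), the convex combination orthogonal to $v_k$ is $g_k$. By induction, the method generates the sequence of Lemma 5.3.

**Step 4: the limit.** The cubes accumulate only at $x_*$, so $f$ is locally piecewise $C^1$ elsewhere. The gradients of $A_k$ and $\varrho_k$ are uniformly bounded, so $f$ is Lipschitz near $x_*$.

As $k\to\infty$, the gradients of $\varrho_k$ tend to zero. So does $\partial_\tau A_k$, by (5.8) and because $W_{k-1}'\to0$ on $B_k$. Consequently, every limiting gradient of $f$ at $x_*$ belongs to (5.8) or equals one of the vectors $(0,\vartheta\kappa_i/|\kappa_i|^2)$. By (5.5), each of these finitely many vectors has positive inner product with $e_y+e_z$. Therefore $0\notin\partial_cf(x_*)$.

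It remains to check semismoothness at $x_*$. We have $|f-F|=O(|x|^2)$, so $f'(x_*;\cdot)=F'(x_*;\cdot)$. Since every $X_i$ is nonzero, the cubes lie in a cusp $|w|\le C\tau^2$.

If $\xi$ is not parallel to the $\tau$-axis, then points approaching $x_*$ in direction $\xi$ eventually avoid the cubes, and the semismoothness of $F$ applies. If $\xi$ is parallel to the axis, then $f'(x_*;\xi)=0$. Every element of $\partial_cf(x_*)$ has zero $\tau$-component, so $g\cdot\xi\to0$ for subgradients $g$ at points tending to $x_*$. Thus $f$ is semismooth. ∎

**Corollary 5.1.** *For a real-analytic retraction, the following are equivalent:*

1. *for every semismooth $f$ with bounded level sets, every convergent run with LS has a stationary limit;*
2. *$d\le2$ or $R$ is pregeodesic.*

*Proof.* Combine Theorem 4.1(a),(e), Lemma 2.2(1) and Theorem 5.1. ∎

### 5.3 A continuously differentiable objective

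Under LS, backward steps near the limit require points where $f$ is not regular. Under GLS, they can occur for differentiable functions.

**Theorem 5.2.** *Let $d\ge2$ and let $p$ be odd. There are $f\in C^1(\mathcal M)$ and a starting point with the following properties. The function is smooth away from $x_*$ and has bounded level sets. In the Fletcher–Reeves method with GLS, every line minimizer is unique. The iterates satisfy (5.2), and $\operatorname{grad}f(x_*)\ne0$.*

*Proof.* **Step 1: the line minimizers.** Choose the coordinates so that $E_0=|E_0|e_z$, and take $J=2$. Then
$$Y_1=\big[(1+X)^p-2^{p-1}(1+X)\big]E_0,\qquad Y_2(X)=-Y_1(-X),$$
and $\kappa_1=\kappa_2=p2^{p-1}E_0$. Choose $r_1$ so that $g_k\to e_z$. By convexity, $Y_2^z-Y_1^z\ge|E_0|(1-|X|)$ on $[-1,1]$. Dividing by $1-\Xi^2$ and arguing as for (5.6), we obtain $a_2\ge a_1$ on $D\cap U$.

Define
$$F=\begin{cases}z-\zeta^pa_1&\text{on }D,\\ z+(\tau^2-z)(\tau^2+z^2)^{1/4}&\text{outside }D.\end{cases}$$
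This function is piecewise $C^1$, and both pieces have gradient $e_z$ at the origin.

Within $D$, we have $F=c_1$ on $\mathcal C_1(s)$ and $F\ge c_2$ on $\mathcal C_2(s)$, with equality at the vertices. Along either curve outside $D$, Lemma 5.2(2) shows that $\tau^2+z^2$ increases with $|\tau|$ and that
$$dF/d|\tau|\ge|\tau|^{3/2}-C\tau^2>0,\qquad F\ge\tfrac12|\tau|^{5/2}.\tag{5.11}$$
So $x_{k+1}$ is the unique minimizer of $F$ on all of $\mathcal C_k$.

**Step 2: the gradients.** For $k\ge2$, put $H_k=f_k+\beta_k\cdot(w-W_{k-1}(\tau))$. Let $H_1$ be affine, with value $f_1$ and Riemannian gradient $g_1$ at $x_1$. There are positive numbers $\delta_k\to0$ such that $F-H_k$ is $\delta_k$-Lipschitz near $x_k$.

On a ball $B_k$ of small radius $\rho_k\le|x_k|^2$ about $x_k$, define
$$A_k=H_k+\delta_k\big(3|x-x_k|^2/\rho_k-\rho_k\big),\qquad G=\min\{F,A_k\}.$$
Put $G=F$ elsewhere, and choose the radii so that $F$ and $G$ map $B_k$ into $Z_k$.

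We have $A_k>F$ on $\partial B_k$ and $A_k<F$ near $x_k$. So $G$ is Lipschitz, and by (5.3) it is smooth near $x_k$ with $\operatorname{grad}G(x_k)=g_k$. Its gradients tend to $e_z$ as $x\to x_*$.

On $\mathcal C_k$, the function $H_{k+1}$ is constant. The curve misses $B_j$ for $j>k+1$, and $G>f_{k+1}$ on $B_j$ for $j\le k$. Hence $x_{k+1}$ is the unique minimizer of $G$ on $\mathcal C_k$.

**Step 3: smoothing.** Let $O_k\subset B_k$ be an open ball about $x_k$ on which $G=A_k$, and let $O_k'$ be a smaller closed concentric ball. For each compact $S\subset U\setminus\{x_*\}$, the differences
$$G(x)-G(x_{k+1}),\qquad x\in(S\cap\mathcal C_k)\setminus O'_{k+1},\quad k\ge1,\tag{5.12}$$
have a positive lower bound. For a single $k$, this follows from compactness and uniqueness of the minimizer. For all large $k$, it follows from (5.11), because $G(x_{k+1})\to0$ and $S$ meets only finitely many balls.

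Take a locally finite smooth partition of unity $\{\chi_\alpha\}$ on $U\setminus\{x_*\}$. Require each support to be compact, and either contained in some $O_k$ or disjoint from every $O_k'$. Put $G_\alpha=G$ in the first case, and let $G_\alpha$ be a mollification of $G$ otherwise. Define $f=\sum\chi_\alpha G_\alpha$ and $f(x_*)=0$. Then $f=G$ on every $O_k'$, and
$$\nabla f=\sum\chi_\alpha\nabla G_\alpha+\sum(G_\alpha-G)\nabla\chi_\alpha .$$

Choose the mollification radii so small that the differences (5.12) remain positive for $f$, and that both $f-G$ and the last sum are $O(|x|)$. Also take each radius smaller than half the distance from the corresponding support to $x_*$. Then $f$ is continuous and $\nabla f\to e_z$ at $x_*$. So $f\in C^1$ and $\operatorname{grad}f(x_*)=e_z$. The extension (5.4) preserves the unique line minimizers, and Lemma 5.3 completes the proof. ∎

## 6 Examples

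### 6.1 A retraction on $\mathbb R^3$

Let $\Omega\ne0$ be a skew-symmetric $3\times3$ matrix and put $Q(\xi)=\exp(|\xi|^2\Omega)$. Define
$$R_x(\xi)=x+\int_0^1Q(t\xi)\xi\,dt,\qquad\mathcal T_\xi=Q(\xi).$$
Then $\mathrm DR_x(\xi)[\xi]=Q(\xi)\xi$, so $\mathcal T$ is a smooth isometric transport with the locking condition. The injectivity radius is positive by translation invariance. Since
$$R_x(\xi)=x+\xi+\tfrac13|\xi|^2\Omega\xi+O(|\xi|^5),$$
we have $p=3$. Theorem 5.1 now gives a run that meets all the hypotheses of [16, Theorems 4.1 and 4.2] and whose only cluster point is nonstationary. This contradicts both statements.

### 6.2 Pregeodesic retractions

By Lemma 2.2(2), every Riemannian exponential map is pregeodesic. So is $R_x(\xi)=(x+\xi)/|x+\xi|$ on a sphere, since its curves follow great circles. Theorem 4.1(a) therefore covers both retractions used in the experiments of [16].

The polar and Cayley retractions on $\mathrm{SO}(3)$ are also pregeodesic, because their curves consist of rotations about a fixed axis.

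### 6.3 Stiefel manifolds and related spaces

Consider the Stiefel manifold of orthonormal $n\times l$ matrices with $n\ge4$ and $2\le l\le n$, taking $\mathrm{SO}(n)$ when $l=n$. Let $T(\alpha,\beta)$ rotate the coordinate planes $(1,n-1)$ and $(2,n)$ through angles $\alpha$ and $\beta$. The matrices $T(\alpha,\beta)I_{n,l}$ form an embedded torus, where $I_{n,l}$ consists of the first $l$ columns of the identity.

If $\xi$ is tangent to this torus at $x$, with angular components $(a,b)$, then
$$x+\xi=T(\alpha+\arctan a,\ \beta+\arctan b)\,I_{n,l}\,\Sigma$$
for a positive diagonal matrix $\Sigma$. Hence both the QR and the polar retraction restrict to
$$R_{(\alpha,\beta)}(a,b)=(\alpha+\arctan a,\ \beta+\arctan b).$$
This map has no quadratic term, and its cubic term $-\frac13(a^3,b^3)$ is not parallel to $(a,b)$ at $(1,2)$. By Lemma 2.2(3), $p=3$.

The same computation applies in three further cases:

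- the retraction $\operatorname{span}(x+\xi)$ on Grassmann manifolds with $2\le l\le n-2$;
- the Cayley retraction on $\mathrm{SO}(n)$ for $n\ge4$, with $2\arctan(a/2)$ in place of $\arctan a$;
- factorwise normalization on a product of at least two spheres of total dimension at least three, using a product of two great circles.

For all these retractions, Theorems 5.1 and 5.2 give nonstationary limits approached at the rate $k^{-1/4}$. By Theorem 4.1(c), no nonstationary limit is approached at the rate $o(k^{-1/4})$.

## 7 Conclusions

For the conjugate subgradient method without restarts, the choice of retraction decides whether limits must be stationary. In dimension at least three, the analytic retractions with this guarantee are exactly the pregeodesic ones. In particular, agreement with the exponential map to any fixed finite order is not enough. The defect order determines the fastest possible convergence to a nonstationary point, and the null-step rule of Remark 4.1 removes the failure for every retraction.

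Three cases remain open. We have not classified smooth retractions that have $p=\infty$ without being pregeodesic. Theorem 5.2 is proved only for odd $p$. Finally, our objectives are modified near infinitely many points, and we do not know whether the failure can occur for a semialgebraic objective.

## References

1. P.-A. Absil, R. Mahony, R. Sepulchre: *Optimization Algorithms on Matrix Manifolds*. Princeton University Press (2008).
2. W. Ambrose, R. S. Palais, I. M. Singer: Sprays. An. Acad. Brasil. Ci. 32, 163–178 (1960).
3. F. Bethke, A. Griewank, A. Walther: A semismooth conjugate gradients method – theoretical analysis. Optim. Methods Softw. 39, 911–935 (2024).
4. F. H. Clarke: *Optimization and Nonsmooth Analysis*. Wiley (1983).
5. M. Díaz, B. Grimmer, I. McPherson: Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods. arXiv:2604.27078 (2026).
6. F. Facchinei, J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer (2003).
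7. R. Fletcher, C. M. Reeves: Function minimization by conjugate gradients. Comput. J. 7, 149–154 (1964).
8. S. Hosseini, A. Uschmajew: A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds. SIAM J. Optim. 27, 173–189 (2017).
9. W. Huang, K. A. Gallivan, P.-A. Absil: A Broyden class of quasi-Newton methods for Riemannian optimization. SIAM J. Optim. 25, 1660–1685 (2015).
10. C. Lemaréchal: An extension of Davidon methods to non differentiable problems. Math. Program. Stud. 3, 95–109 (1975).
11. M. Lezcano-Casado: Geometric optimisation on manifolds with applications to deep learning. arXiv:2203.04794 (2022).
12. M. J. D. Powell: Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Math. 1066, 122–141. Springer (1984).
13. W. Ring, B. Wirth: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. 22, 596–627 (2012).
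14. E. Sahinoglu, Y. Sun, S. Shahrampour: Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. NeurIPS (2025).
15. H. Sato, T. Iwai: A new, globally convergent Riemannian conjugate gradient method. Optimization 64, 1011–1031 (2015).
16. C. Tang, S. Liang, H. Chen: A Riemannian conjugate subgradient method for nonconvex and nonsmooth optimization on manifolds. arXiv:2509.05947.
17. P. Wolfe: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. 3, 145–173 (1975).
18. Y. Xie: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026).
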